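# A Compact Linear Program for Quickest Flows with Many Sources and Small Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a dynamic network with integer capacities and transmission times, any number of sources and sinks, and a time horizon $T$. The supply vectors that can be shipped within the horizon form a polytope. Its two classical linear descriptions have size proportional to $T$ and exponential in the number of terminals, respectively.

We give an exact description by an explicit linear program whose size is polynomial in $\log T$ and in the sum of the capacities. For unit capacities, and more generally for polynomially bounded ones, the program therefore has polynomial size, and the quickest transshipment time can be found by binary search and linear programming alone.

A description of polynomial size also exists if the capacities are arbitrarily large but take a bounded number of distinct values. For unrestricted capacities we obtain, for every fixed $\varepsilon>0$, a program of polynomial size which keeps the horizon exactly and is accurate up to a factor $1-\varepsilon$ in the supplies.

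## 1 Introduction

In a dynamic network every arc has a capacity and a transmission time. For one source and one sink, Ford and Fulkerson [5] showed that the amount of flow which can be delivered by time $T$ is the value of a static linear program with one variable per arc. Burkard, Dlaska and Klinz [2] based their algorithms for the *quickest flow problem* on this program, searching for the smallest $T$ at which its value reaches a given amount. The first open question of their paper concerns the *evacuation problem*, in which several sources each have a prescribed supply. If several sinks with prescribed demands are admitted as well, one speaks of the *quickest transshipment problem*.

Hoppe and Tardos [11] proved that this problem can be solved in polynomial time. Their algorithm and its successors [13, 16, 17] rely on submodular function minimization, which is avoided in [9] for a single sink of small degree. What has remained missing is a counterpart of the small linear program of Ford and Fulkerson. The time-expanded network gives an exact program, but it contains a copy of every arc for every time unit. A criterion of Klinz (see [11]) gives another one, with one inequality for every set of terminals. Condensed time-expanded networks have polynomial size, but they lengthen the horizon by a factor $1+\varepsilon$ (Fleischer and Skutella [4]) or require special transmission times, such as uniform path lengths (Hall, Hippler and Skutella [8]).

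A related difficulty occurs for mixed-integer programs with difference constraints, which include cuts in dynamic networks. The formulation of Conforti, Di Summa, Eisenbrand and Wolsey [3] for these programs can have exponential size, and the recent polynomial algorithm of Zambelli [20] again minimizes submodular functions. To our knowledge, no exact linear program of polynomial size has been published for the feasible supplies of the evacuation problem, even when all capacities equal one.

Our main result (Theorem 1) is an exact linear program whose size is polynomial in $\log T$ and in the total capacity $C$. There is no restriction on the graph, the transmission times or the number of terminals. The size is polynomial in $C$ and not in $\log C$. The degree of the polynomial is high, and we claim no improvement in running time.

The time-expanded network stores functions of time as tables with $T+1$ entries. We replace each such function by a sum of short tables, one for every binary scale, indexed by residues modulo a small prime. This is exact near a small set of critical times, and elsewhere the error is a small fraction of the distance from that set. The main work is to show that feasibility always has a proof with enough slack to pay for this error. The slack comes from considering only the *latest* minimum cuts and making their optimality conditions part of the proof.

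Several of our tools are standard. Certifying a lower bound by redistributing local terms is the linear programming approach to graphical models (see Werner [19]), and conditioning on one additional variable is in the spirit of Sherali and Adams [18]. Hashing modulo a prime is taken from Fredman, Komlós and Szemerédi [6]. Kaibel, Pashkovich and Theis [12] have already combined perfect hashing with the disjunctive construction of Balas [1]. The passage from a dynamic program to a linear program follows Martin, Rardin and Campbell [15].

Section 2 fixes the model and studies latest minimum cuts. Section 3 introduces certificates of feasibility, Section 4 compresses them, and Section 5 turns them into a linear program. Section 6 deals with large numbers, and Section 7 lists some open questions.

## 2 Dynamic Flows and Cuts

Let $\mathcal N=(G,c,\tau)$ be a network on a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs. Parallel arcs are allowed and no node is isolated. The capacities $c_a$ are positive integers with sum $C$, and the transmission times $\tau_a$ are nonnegative integers. The set $Z\subseteq N$ of *terminals* consists of sources and sinks. As usual, no arc enters a source or leaves a sink. All other nodes are called *inner nodes*. We write $x^+=\max\{x,0\}$ and $b(S)=\sum_{i\in S}b_i$.

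**Definition 1:** A *dynamic flow* with horizon $T\in\mathbb N_0$ consists of real numbers $f_a(t)\in[0,c_a]$, $a\in A$, $t\in\mathbb Z$, which vanish unless $0\le t\le T-\tau_a$ and satisfy

$$\sum_{a\text{ leaves }v}f_a(t)=\sum_{a\text{ enters }v}f_a(t-\tau_a)$$

for every inner node $v$ and every $t$. Its *supply vector* $b\in\mathbb R^Z$ gives the total outflow minus the total inflow of each terminal. The set of all supply vectors is denoted by $P(T)$. □

The quickest transshipment problem asks for the smallest $T$ with $b\in P(T)$. For integer $b\in P(T)$ the flow can be chosen integer, since it is a static flow in the time-expanded network. A *formulation* of a polytope is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto the polytope. Its *size* is the number of variables and constraints.

Put $H=T+1$. A *cut* is a vector $\alpha\in\mathbb Z^N$ with $\alpha_i\in\{0,H\}$ for all $i\in Z$. One may think of $\alpha_v$ as the time from which node $v$ lies on the source side. For an arc $a=(u,v)$ let $y_a(\alpha)=\alpha_v-\alpha_u-\tau_a$, and put

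$$S(\alpha)=\{i\in Z:\alpha_i=0\},\qquad E(\alpha)=\sum_{a\in A}c_a\,y_a(\alpha)^+ .$$

For $S\subseteq Z$ define

$$o(S)=\max\Big\{H|g|-\sum_{a\in A}\tau_ag_a\Big\}, \tag{1}$$

where $g$ ranges over the feasible static flows from the sources in $S$ to the sinks outside $S$, and $|g|$ is the value of $g$. By [5], $o(S)$ is the value of a maximum dynamic flow between these terminals. We use the following known facts.

**Lemma 1:**

(i) (Ford and Fulkerson [5]) $o(S)$ is the minimum of $E(\alpha)$ over all cuts with $S(\alpha)=S$.

(ii) (Klinz, see [11, Theorem 5.1]) $P(T)=\{b\in\mathbb R^Z: b(Z)=0,\ b(S)\le o(S)\text{ for all }S\subseteq Z\}$.

(iii) (See [11]) The function $o$ is submodular.

The same polytope results if flow may wait at inner nodes. Moreover, $o$ does not change if we delete loops, then arcs with $\tau_a>T$, and then inner nodes which cannot be reached from a source. A terminal which thereby becomes isolated has $b_i=0$ and is deleted too. Until the end of Section 5 we assume that this has been done and that some arc remains. Thus $2\le n\le 2m\le 2C$.

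Let $B$ be the smallest integer with $2^B>nH$. Let $D$ be the set of cuts whose inner coordinates lie in $\{0,\dots,2^B-1\}$.

We say that a number $g_a\in[0,c_a]$ *fits* $\alpha$ if $g_a=c_a$ in case $y_a(\alpha)>0$, and $g_a=0$ in case $y_a(\alpha)<0$. Then $g_ay_a(\alpha)=c_ay_a(\alpha)^+$. A vector $g\in\mathbb R^A$ fits $\alpha$ if all its entries do. Its inflow minus its outflow at $v$ is denoted by $\operatorname{net}_v(g)$.

A latest minimum cut remains optimal when small demands are placed on the inner nodes.

**Lemma 2:** For every $S\subseteq Z$ there is a cut $\alpha^S\in D$ with $S(\alpha^S)=S$ and $E(\alpha^S)=o(S)$ which has the following properties.

(i) For any nonnegative numbers $d_v$, $v\notin Z$, with sum at most 1, there is a vector $g$ which fits $\alpha^S$ and has $\operatorname{net}_v(g)=d_v$ at all inner nodes.

(ii) Every cut $\beta$ with $S(\beta)=S$ satisfies $\beta_w\le\alpha^S_w+E(\beta)-o(S)$ at every inner node $w$.

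*Proof:* Since every inner node can be reached from a source, the minimum cuts for $S$ are bounded above. Let $\alpha=\alpha^S$ be one with largest coordinate sum. As $E$ is integer-valued, every nonempty set $U$ of inner nodes satisfies

$$E(\alpha+\mathbf 1_U)-E(\alpha)\ge1,\qquad E(\alpha-\mathbf 1_U)-E(\alpha)\ge0 . \tag{2}$$

Raising all negative coordinates to zero does not increase $E$, so $\alpha\ge0$. Let $t<t'$ be consecutive values among the coordinates of $\alpha$, with $t'>H$, and put $U=\{v:\alpha_v\ge t'\}$. Some arc enters $U$. If $t'-t>T$, then all entering arcs have $y_a>0$ and all leaving arcs have $y_a<0$, which contradicts the second inequality in (2). Hence $\alpha\le H+(n-1)T\le nH$, and $\alpha\in D$.

A vector $g$ fits $\alpha$ if and only if $\underline g\le g\le\bar g$. Here $\underline g_a=c_a$ if $y_a>0$, $\bar g_a=c_a$ if $y_a\ge0$, and these bounds are zero otherwise. Contract the terminals to one node with demand $-\sum_v d_v$. By Hoffman's theorem [10], the vector required in (i) exists if every node set $U$ satisfies

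$$d(U)\le\sum_{a\text{ enters }U}\bar g_a-\sum_{a\text{ leaves }U}\underline g_a .$$

If $U$ consists of inner nodes, the right-hand side equals $E(\alpha+\mathbf 1_U)-E(\alpha)$. Otherwise it equals $E(\alpha-\mathbf 1_{U'})-E(\alpha)$ for the complement $U'$ of $U$, and $d(U)\le0$. So (i) follows from (2).

For (ii), apply (i) with $d_w=1$ and all other demands zero. Then

$$E(\beta)-E(\alpha)\ge\sum_ag_a\big(y_a(\beta)-y_a(\alpha)\big)=\sum_v\operatorname{net}_v(g)(\beta_v-\alpha_v)=\beta_w-\alpha_w . \qquad\square$$

## 3 Local Certificates of Feasibility

A *frame* is a pair $(w,a)\in N\times A$. Its nodes are $w$ and the two ends of $a$, where $w$ may be one of these ends. A function on $D$ is *local* to a frame, or to a set of nodes, if it depends only on the coordinates of these nodes. We call a function $\Gamma$ on $D$ *$L$-Lipschitz* if

$$|\Gamma(\alpha)-\Gamma(\beta)|\le L\max_v|\alpha_v-\beta_v|\qquad\text{whenever }S(\alpha)=S(\beta).$$

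Nothing is required of its dependence on the terminal coordinates.

**Definition 2:** A *certificate* of weight $\lambda\ge0$ for $b\in\mathbb R^Z$ consists of functions $X_{w,a}$, local to the frame $(w,a)$, and functions $\Phi_{w,v}$, local to $\{w,v\}$, for all $w,v\in N$ and $a\in A$. We require that $\Phi_{w,v}=0$ for $v\in Z$, and that every $\alpha\in D$ satisfies

$$\sum_{w,a}X_{w,a}(\alpha)-\frac1n\sum_{w,v}\Phi_{w,v}(\alpha)=-b(S(\alpha)) \tag{3}$$

and

$$X_{w,a}(\alpha)+g_a\Big(\frac\lambda n\,y_a(\alpha)+\Phi_{w,u}(\alpha)-\Phi_{w,v}(\alpha)\Big)\ge0 \tag{4}$$

for every frame $(w,a)$, $a=(u,v)$, and every number $g_a$ which fits $\alpha$. □

Since (4) is affine in $g_a$, it suffices to require it for $g_a=0$ when $y_a(\alpha)\le0$, and for $g_a=c_a$ when $y_a(\alpha)\ge0$.

**Lemma 3:** If $b$ has a certificate of weight $\lambda$, then $b(S)\le\lambda\,o(S)$ for all $S\subseteq Z$.

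*Proof:* Take $\alpha=\alpha^S$, and let $g$ be given by Lemma 2(i) with $d_v=1/n$. Summing (4) over all frames gives

$$\sum_{w,a}X_{w,a}(\alpha)+\lambda E(\alpha)-\frac1n\sum_{w,v}\Phi_{w,v}(\alpha)\ge0 .$$

By (3), the left-hand side equals $\lambda\,o(S)-b(S)$. □

We now prove a strong converse. For the rest of this section fix $b\in P(T)$, and define the *slack* of a cut by

$$F(\alpha)=E(\alpha)-b(S(\alpha)).$$

By Lemma 1 we have $F\ge0$ and $F(0)=0$. The function $F$ is submodular with respect to the coordinatewise minimum $\wedge$ and maximum $\vee$, because each term is a convex function of a difference of two coordinates or depends on one coordinate only. Consequently

$$F(\alpha\wedge\beta)\le F(\alpha)+F(\beta). \tag{5}$$

### 3.1 Splitting the Slack

A lower bound on the slack which involves one terminal and one further node can be proved frame by frame.

**Lemma 4:** Let $i\in Z$ and $w\in N$. Let $\psi$ be 1-Lipschitz and local to $\{w,i\}$, with $\psi\le F$ on $D$. Then $F-\psi=\sum_{a\in A}Y_a$ on $D$, where each $Y_a$ is nonnegative, $8C$-Lipschitz and local to the frame $(i,a)$.

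*Proof:* We treat the two values of $\alpha_i$ separately. Once $\alpha_i$ is fixed, we can write $F-\psi=E+\sum_v\psi_v(\alpha_v)$, where $\psi_v$ is 1-Lipschitz for inner $v$. For numbers $f_a(s)\in[0,c_a]$, $0\le s<2^B$, put $\bar f_a(t)=\sum_{0\le s<t}f_a(s)$ and

$$e_a(\alpha)=c_ay_a(\alpha)^+-\bar f_a(\alpha_v-\tau_a)+\bar f_a(\alpha_u)\qquad\text{for }a=(u,v),$$

$$h_v(t)=\psi_v(t)+\sum_{a\text{ enters }v}\bar f_a(t-\tau_a)-\sum_{a\text{ leaves }v}\bar f_a(t).$$

Then $e_a\ge0$ and $F-\psi=\sum_ae_a+\sum_vh_v(\alpha_v)$. We claim that $f$ can be chosen such that

$$\sum_v\min h_v\ge0, \tag{6}$$

where each minimum is taken over the admissible values of $\alpha_v$.

By the minimax theorem, it suffices to show the following: for any probability distributions of the individual coordinates $\alpha_v$, some $f$ makes $\sum_v\mathbb E\,h_v(\alpha_v)$ nonnegative. Realize all coordinates as nondecreasing functions of one uniform random variable, as in the Lovász extension [14]. The coefficient of $f_a(s)$ in this sum is

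$$\Pr[\alpha_v-\tau_a>s]-\Pr[\alpha_u>s].$$

The two events are nested, so the positive part of the coefficient is $\Pr[\alpha_u\le s<\alpha_v-\tau_a]$. Choose $f_a(s)=c_a$ if the coefficient is positive, and $f_a(s)=0$ otherwise. Arc $a$ then contributes $c_a\,\mathbb E\,y_a(\alpha)^+$, and the whole sum equals $\mathbb E(F-\psi)\ge0$. This proves (6).

Start with $Y_a=e_a$. For every node $v$, add $h_v(\alpha_v)-\min h_v$ to the function of one arc incident with $v$. Add the constant in (6) to the function of an arbitrary arc. The resulting Lipschitz constants are at most $4C+2(C+1)\le8C$. □

### 3.2 Comparing Two Cuts

The next lemma selects the critical times of an inner node $w$. If $\alpha_w$ is far from them, we compare $\alpha$ with a minimum cut in which $w$ comes much later. Any terminal which obstructs this comparison forces $\alpha$ to have large slack.

For a terminal $i$, let $C_i$ be the total capacity of the arcs incident with $i$. For a family $(\varphi_v)_{v\in N}$, we write $\varphi^\circ_v=\varphi_v$ at inner nodes and $\varphi_v^\circ=0$ at terminals.

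**Lemma 5:** Let $w$ be an inner node and $\eta>0$. There exist

- a nonempty set $\Theta\subseteq\{0,\dots,2^B-1\}$ with $|\Theta|\le n+2$,
- nonnegative 1-Lipschitz functions $\varphi_v$, $v\in N$, local to $\{w,v\}$, and
- $2C$-Lipschitz functions $V_a$, $a\in A$, local to $(w,a)$,

such that the following holds on $D$.

(i) $\varphi_w(\alpha)=\delta(\alpha_w)$, where $\delta(t)=\min\{\eta,(\operatorname{dist}(t,\Theta)-n\eta)^+\}$.

(ii) $\varphi_i\le F$ for all $i\in Z$.

(iii) $\sum_aV_a=\sum_{i\in Z}C_i\varphi_i$.

(iv) $V_a+g_a(\varphi_u^\circ-\varphi_v^\circ)\ge0$ for every arc $a=(u,v)$ and every $g_a$ which fits $\alpha$.

*Proof:* Among the cuts in $D$ with slack at most $\eta$, let $\beta^*$ have the largest $w$-coordinate, say $\theta_*$. For $i\in Z$, define $\beta^i$ and $\theta_i$ in the same way under the additional condition that coordinate $i$ is zero. These cuts exist since $F(0)=0$. Let $\Theta$ consist of $0$, $2^B-1$, $\theta_*$ and all $\theta_i$. As $|Z|<n$, it has at most $n+2$ elements.

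We define the numbers $\varphi_v(\alpha)$, together with a vector $g'$ with $0\le g'\le c$ and zero net inflow at all inner nodes. If $\alpha_w\in\Theta$, all of them are zero. Otherwise $\alpha_w$ lies in a *gap*, that is, strictly between two consecutive elements $\theta<\theta'$ of $\Theta$.

*Case 1: $\theta\ge\theta_*$.* Put $g'=0$ and $\varphi_v(\alpha)=\delta(\alpha_w)$ for all $v$. Then (i) is clear, and (ii) holds because $\alpha_w>\theta_*$ implies $F(\alpha)>\eta$.

*Case 2: $\theta'\le\theta_*$.* Let $I=\{i\in Z:\theta_i\ge\theta'\}$, and let $\beta$ be the coordinatewise minimum of $\beta^*$ and the $\beta^i$, $i\in I$. Then $\beta_w\ge\theta'$ and $I\subseteq S(\beta)$, and (5) gives $F(\beta)\le n\eta$. Put $\gamma=\alpha^{S(\beta)}$. Since $E(\beta)-o(S(\beta))\le F(\beta)$, Lemma 2(ii) yields

$$\gamma_w\ge\theta'-n\eta. \tag{7}$$

Let $g'$ fit $\gamma$, as given by Lemma 2(i) with $d=0$. Both $\gamma$ and $g'$ are chosen once for the whole gap. Define

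$$\varphi_v(\alpha)=\min\{\delta(\alpha_w),(\gamma_v-\alpha_v)^+\}.$$

Property (i) follows from (7). If $\varphi_i(\alpha)>0$ for a terminal $i$, then $\alpha_i=0$ and $\gamma_i=H$. Hence $i\notin I$, so $\theta_i\le\theta<\alpha_w$. By the definition of $\theta_i$ we get $F(\alpha)>\eta\ge\varphi_i(\alpha)$, which is (ii).

In all cases, every arc $a=(u,v)$ and every $g_a$ which fits $\alpha$ satisfy

$$(g'_a-g_a)(\varphi_v-\varphi_u)\ge0. \tag{8}$$

Only Case 2 needs an argument. If $\varphi_v>\varphi_u$, then $\gamma_v-\alpha_v>\gamma_u-\alpha_u$, that is, $y_a(\gamma)>y_a(\alpha)$. Thus $y_a(\gamma)>0$ or $y_a(\alpha)<0$, and either possibility gives $g'_a\ge g_a$. The case $\varphi_v<\varphi_u$ is symmetric.

Now put

$$V_a=g'_a(\varphi_v^\circ-\varphi_u^\circ)+c_a(\varphi_u-\varphi_u^\circ)+c_a(\varphi_v-\varphi_v^\circ).$$

Flow conservation of $g'$ at the inner nodes gives (iii). Since $|g'_a-g_a|\le c_a$, the left-hand side of (iv) is at least the left-hand side of (8).

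It remains to check the Lipschitz constants. Within one gap, $\varphi_v$ is 1-Lipschitz and $g'$ is constant. Suppose that two cuts have $w$-coordinates $t,t'$ which do not lie in a common gap. Then the closed interval between $t$ and $t'$ meets $\Theta$. So both values of $\varphi_v$ lie in $[0,|t-t'|]$, and both values of $g'_a\varphi_v$ lie in $[0,c_a|t-t'|]$. Hence $\varphi_v$ is 1-Lipschitz, and each end of $a$ contributes a $c_a$-Lipschitz term to $V_a$. □

### 3.3 A Certificate with a Margin

Given sets $\Theta_v$ for the inner nodes, a frame and a cut $\alpha$, let $\Delta$ be the largest of the numbers $\operatorname{dist}(\alpha_v,\Theta_v)$ over the inner nodes $v$ of the frame. If the frame has no inner node, put $\Delta=0$.

**Lemma 6:** For every $b\in P(T)$ there are nonempty sets $\Theta_v$ of at most $(n+2)B$ integers and a certificate of weight 1 with the following properties. All $X_{w,a}$ are $15C$-Lipschitz, and all $\Phi_{w,v}$ are 1-Lipschitz. Whenever $\Delta>n$, the left-hand side of (4) is at least

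$$\frac{\Delta}{6n^4mBC}. \tag{9}$$

*Proof:* Apply Lemma 5 to every inner node $w$ and every $\eta=2^l$, $0\le l<B$. Call the results $\Theta^{w,l}$, $\varphi^{w,l}_v$ and $V^{w,l}_a$, and put $\Theta_w=\bigcup_l\Theta^{w,l}$. For terminals $w$, let all $\varphi^{w,l}_v$ and $V_a^{w,l}$ be zero. By Lemmas 4 and 5(ii), we can write

$$F-\varphi_i^{w,l}=\sum_aY_a^{w,l,i}\qquad(w\in N,\ 0\le l<B,\ i\in Z).$$

Let $K=nB\sum_{i\in Z}C_i$, so that $nB\le K\le2nBC$. For inner $v$ define

$$\Phi_{w,v}=\frac1K\sum_l\varphi_v^{w,l}.$$

Divide each of the nonnegative functions $\Phi_{w,v}/n$ equally among the frames containing both $w$ and $v$. There is at least one such frame, and there are at most $nm$. Let $M_{w,a}$ be the total received by the frame $(w,a)$, and define

$$X_{w,a}=\frac1K\sum_lV_a^{w,l}+\frac{C_w}K\sum_{w',l}Y_a^{w',l,w}+M_{w,a}-\frac{c_a}{n}\,y_a^+ , \tag{10}$$

where the second term is present only for $w\in Z$.

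By Lemma 5(iii), the first two terms of (10), summed over all frames, give

$$\frac1K\sum_{w,l,i}C_i\big(\varphi_i^{w,l}+F-\varphi_i^{w,l}\big)=F.$$

The last two terms give $\frac1n\sum_{w,v}\Phi_{w,v}-E$. This proves (3). By Lemma 5(iv) and the equation $g_ay_a=c_ay_a^+$, the left-hand side of (4) is at least $M_{w,a}\ge0$. So we have a certificate.

The functions $\Phi_{w,v}$ have Lipschitz constant at most $B/K\le1/n$. The four terms of (10) have Lipschitz constants at most $2C$, $8C$, $9/n^2\le3C$ and $2C$, respectively.

Finally, let $\Delta>n$ be attained at the node $v$ of the frame $(w,a)$. Choose $l$ with $(n+1)2^l\le\Delta<(n+1)2^{l+1}$. Then $0\le l<B$, and Lemma 5(i) gives $\varphi_v^{v,l}(\alpha)=2^l\ge\Delta/(3n)$. Therefore

$$M_{w,a}\ge\frac{\Phi_{v,v}}{n^2m}\ge\frac{\Delta}{3n^3mK},$$

which is at least (9). □

## 4 Compressing a Certificate

Let $p$ be a prime. A *label vector* $r$ has an entry in $\{0,\dots,p-1\}$ for every inner node and an entry in $\{0,1\}$ for every terminal. For $\alpha\in D$ and $0\le l\le B$, the label vector $r^l(\alpha)$ of *level* $l$ is given by

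$$r^l_v(\alpha)=\lfloor\alpha_v/2^l\rfloor\bmod p\quad(v\notin Z),\qquad r_i^l(\alpha)=\alpha_i/H\quad(i\in Z).$$

**Definition 3:** A *$p$-certificate* is a certificate of the form

$$X_{w,a}(\alpha)=\sum_{l=0}^BX_{w,a}^l(r^l(\alpha)),\qquad\Phi_{w,v}(\alpha)=\sum_{l=0}^B\Phi_{w,v}^l(r^l(\alpha)).$$

The *tables* $X^l_{w,a}$ and $\Phi^l_{w,v}$ depend only on the labels of the frame $(w,a)$ and of $\{w,v\}$, respectively, and $\Phi^l_{w,v}=0$ for $v\in Z$. For all label vectors $r$ they are required to satisfy

$$\sum_{w,a}X^l_{w,a}(r)-\frac1n\sum_{w,v}\Phi^l_{w,v}(r)=\begin{cases}0&\text{if }l<B,\\-\sum_{i\in Z}b_i(1-r_i)&\text{if }l=B.\end{cases} \tag{11}$$

□

Note that (11) implies (3), and that each table has at most $p^3$ entries. Put

$$R=408\,n^4mBC^2,\qquad Q=(n+2)B(2R+1),$$

and let $\Pi$ be the set of the first $nB^2Q^2$ primes. This set does not depend on $b$. By Chebyshev's estimate, its elements are bounded by a polynomial in $B$ and $C$.

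**Lemma 7:** Every $b\in P(T)$ has a $p$-certificate of weight 1 for some $p\in\Pi$.

*Proof:* Take the sets $\Theta_v$ and the certificate from Lemma 6. For an inner node $v$ and $0\le l<B$ let

$$J_{v,l}=\big\{\lfloor t/2^l\rfloor:\ t\in\{0,\dots,2^B-1\},\ \operatorname{dist}(t,\Theta_v)\le R2^l\big\}.$$

Each of these sets has at most $Q$ elements. Altogether there are fewer than $nBQ^2$ positive differences between two elements of the same set, and each difference has fewer than $B$ prime divisors. Hence some $p\in\Pi$ divides none of them. Reduction modulo this $p$ is injective on every $J_{v,l}$.

For a label vector $r$ and $l<B$, we define a *decoded* cut $\sigma^l(r)\in D$. At a terminal $i$ its value is $Hr_i$. At an inner node $v$ its value is $2^lj$ if some $j\in J_{v,l}$ is congruent to $r_v$, and it is zero if there is no such $j$. Let $\sigma^B(r)$ have the same terminal values and be zero at all inner nodes. Further, let $[\alpha]_l$ denote $\alpha$ with its inner coordinates rounded down to multiples of $2^l$.

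For a function $\Gamma$ on $D$ define the tables

$$\Gamma^B(r)=\Gamma(\sigma^B(r)),\qquad\Gamma^l(r)=\Gamma(\sigma^l(r))-\Gamma([\sigma^l(r)]_{l+1})\quad(l<B), \tag{12}$$

and let $\tilde\Gamma(\alpha)=\sum_{l=0}^B\Gamma^l(r^l(\alpha))$. Decoding acts on each coordinate separately, so locality is preserved.

Apply (12) to all functions of the certificate. For $l<B$, the cuts $\sigma^l(r)$ and $[\sigma^l(r)]_{l+1}$ agree at the terminals. Subtracting the equations (3) for these two cuts gives (11). For $l=B$, equation (11) is (3) at $\sigma^B(r)$.

To verify (4), fix a frame and a cut $\alpha\in D$, and let $\Gamma$ be $L$-Lipschitz and local to the frame. We compare $\tilde\Gamma(\alpha)$ term by term with

$$\Gamma(\alpha)=\Gamma([\alpha]_B)+\sum_{l<B}\big(\Gamma([\alpha]_l)-\Gamma([\alpha]_{l+1})\big).$$

The terms of level $B$ agree. If $l<B$ and $R2^l\ge\Delta$, then $\sigma^l(r^l(\alpha))$ coincides with $[\alpha]_l$ on the frame, so the terms of level $l$ agree as well. At every other level, both terms have absolute value at most $L2^l$. Thus $\tilde\Gamma(\alpha)=\Gamma(\alpha)$ if $\Delta\le R$, and in general

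$$|\tilde\Gamma(\alpha)-\Gamma(\alpha)|\le\sum_{l:\,R2^l<\Delta}2L2^l\le\frac{4L\Delta}R .$$

Consequently the left-hand side of (4) is unchanged if $\Delta\le R$. If $\Delta>R$, it changes by at most

$$\frac{4(15C+2c_a)\Delta}R\le\frac{68\,C\Delta}R=\frac{\Delta}{6n^4mBC}.$$

Since $R>n$, this is covered by the margin (9). □

## 5 The Linear Program

A $p$-certificate has few unknowns, but (4) and (11) still consist of exponentially many conditions. Both families can be replaced by small systems.

**Lemma 8:** For every prime $p$ there is a homogeneous linear system of size $O(n^3mBp^3)$, in $b$, $\lambda$ and further variables, which is solvable for given $b$ and $\lambda\ge0$ if and only if $b$ has a $p$-certificate of weight $\lambda$.

*Proof:* We take the table entries as variables.

*The equations.* We impose (11) only for label vectors with at most three nonzero entries. This suffices, because the difference of its two sides is a sum of functions of at most three entries each. If $r$ has four or more nonzero entries, choose four of them and consider the 16 ways of setting some of these to zero. The alternating sum of the difference over the resulting vectors vanishes. Hence (11) follows for all $r$ by induction on the number of nonzero entries.

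*The inequalities.* Fix a frame $(w,a)$ with $a=(u,v)$, the values of $\alpha$ at the terminals of the frame, and a value $g_a\in\{0,c_a\}$. There are at most 16 such choices for each frame. We read the binary digits of the coordinates of the frame, starting with the most significant one. Write $x\langle l\rangle$ for the digit of $x$ with value $2^l$, and put

$$q_l=\lfloor\alpha_v/2^l\rfloor-\lfloor\alpha_u/2^l\rfloor-\lfloor\tau_a/2^l\rfloor,\qquad \kappa_l=\alpha_v\langle l\rangle-\alpha_u\langle l\rangle-\tau_a\langle l\rangle.$$

Then $q_B=0$, $q_l=2q_{l+1}+\kappa_l$, and $q_0=y_a(\alpha)=\sum_l2^l\kappa_l$. As $-2\le\kappa_l\le1$, each of the relations $q_{l+1}\ge2$ and $q_{l+1}\le-1$ is inherited by $q_l$. So the value of $q_l$, truncated to $[-1,2]$, can be updated from digit to digit, and at level 0 it tells the sign of $y_a(\alpha)$. The label of an inner node $x$ is updated by $r_x^l=(2r_x^{l+1}+\alpha_x\langle l\rangle)\bmod p$.

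Form a directed graph with layers $B,B-1,\dots,0$. A vertex of layer $l$ records the level-$l$ labels of the frame and the truncated value of $q_l$. Layer $B$ consists of one start vertex, and only vertices reachable from it are kept. An edge into layer $l$ corresponds to a choice of digit $l$ for each inner node of the frame. Its length is

$$X^l_{w,a}(r)+g_a\Big(\frac\lambda n\,2^l\kappa_l+\Phi^l_{w,u}(r)-\Phi^l_{w,v}(r)\Big), \tag{13}$$

where $r$ denotes the labels at its head. The start vertex has an initial length, given by (13) with $l=B$ and $\kappa_B=0$.

This graph has $O(Bp^3)$ edges. Its paths from the start to layer 0 correspond exactly to the values of the inner coordinates of the frame. The length of such a path, including the initial length, is the left-hand side of (4).

For $g_a=0$, call a vertex of layer 0 admissible if it records $y_a\le0$. For $g_a=c_a$, call it admissible if it records $y_a\ge0$. Condition (4) says that every path to an admissible vertex has nonnegative length. This holds if and only if there are vertex potentials $\pi$ such that

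- $\pi$ equals the initial length at the start vertex,
- $\pi(\text{head})\le\pi(\text{tail})+\text{length}$ for every edge, and
- $\pi\ge0$ at all admissible vertices.

Indeed, such potentials are lower bounds for the path lengths, and conversely the shortest path lengths may be taken as potentials. All these constraints are linear and homogeneous in $\lambda$, the table entries and $\pi$. □

We can now state the main result.

**Theorem 1:** *Let $\mathcal N$ be a network with positive integer capacities of sum $C$, nonnegative integer transmission times, and any number of sources and sinks. For every horizon $T$, the polytope $P(T)$ has a formulation whose size is bounded by a polynomial in $C$ and $\log(T+2)$. It can be written down in time polynomial in $C$ and the length of the input.*

*Proof:* For each $p\in\Pi$, take a separate copy of the system of Lemma 8, with variables $b^p$ and $\lambda_p$. Join the copies by

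$$b=\sum_{p\in\Pi}b^p,\qquad b(Z)=0,\qquad\sum_{p\in\Pi}\lambda_p=1,\qquad\lambda_p\ge0\quad(p\in\Pi). \tag{14}$$

For any solution, Lemma 3 gives $b(S)\le\sum_p\lambda_p\,o(S)=o(S)$ for all $S\subseteq Z$. So $b\in P(T)$ by Lemma 1(ii).

Conversely, let $b\in P(T)$, and let $p$ be the prime from Lemma 7. Put $b^p=b$ and $\lambda_p=1$, and set all variables of the other copies to zero. By Lemma 8 this extends to a solution.

The quantities $n$, $m$, $B$, $|\Pi|$ and $\max\Pi$ are polynomially bounded in $C$ and $\log(T+2)$. All coefficients are given explicitly by (11), (13) and (14). □

**Corollary 1:** *Suppose that the capacities are bounded by a fixed polynomial in $m$, and that the rational vector $b$ is feasible for some horizon. Then the smallest such horizon $T^*$ can be determined by testing $O(\log(T^*+2))$ linear programs of polynomial size for feasibility.*

*Proof:* Since $P(T)\subseteq P(T+1)$, we may use doubling followed by binary search. □

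**Remark 1:** The cuts $\alpha^S$, the critical times and the decoding maps occur only in the proof, and none of them has to be computed. Since the supplies are variables of the program, they may also be subjected to further linear constraints and to a linear objective.

## 6 Large Horizons and Large Capacities

We use a standard consequence of the greedy algorithm (see Fujishige [7]). Let $o_1,\dots,o_s$ be submodular functions which vanish on $\emptyset$ and $Z$, let $P_1,\dots,P_s$ be the polytopes associated with them as in Lemma 1(ii), and let $\mu_j\ge0$. Then the polytope associated with $\sum_j\mu_jo_j$ is the Minkowski sum $\sum_j\mu_jP_j$. It therefore has a formulation consisting of formulations of the $P_j$ and the equation $b=\sum_j\mu_jb^j$.

### 6.1 Exact Formulations

The following theorem concerns existence only.

**Theorem 2:**

(i) *$P(T)$ has a formulation whose size is polynomial in $C$ and independent of $T$ and $\tau$.*

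(ii) *If the capacities take at most $q$ distinct values, then $P(T)$ has a formulation of size $(m+1)^{O(q)}$, however large these values, $T$ and $\tau$ may be.*

*Proof:* (i) Consider the cone of all $(\tau',H')\in\mathbb R^{m+1}$ which satisfy $e\cdot(\tau',H')\ge0$ for every $e\in\{0,\pm1\}^{m+1}$ with $e\cdot(\tau,H)\ge0$. It lies in the nonnegative orthant. By Carathéodory's theorem and Cramer's rule, we can write $(\tau,H)=\sum_j\mu_j(\tau^j,H^j)$ with $\mu_j\ge0$, using at most $m+1$ integer vectors of the cone whose entries are at most $m!$.

Problem (1) is a minimum cost circulation problem with a return arc of cost $-H$. The cost of each simple residual cycle has the form $e\cdot(\tau,H)$. By the negative cycle criterion, an optimal flow for $(\tau,H)$ is optimal throughout the cone. Hence $o=\sum_j\mu_jo_j$, where $o_j$ belongs to $(\tau^j,H^j)$. If $H^j=0$, then $o_j=0$. To the other summands we apply Theorem 1, with $\log H^j=O(m\log m)$.

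(ii) Let $z\in\mathbb R^q$ list the distinct capacities. Consider the cone of all $z'$ which satisfy $e\cdot z'\ge0$ for every $e\in\{-m,\dots,m\}^q$ with $e\cdot z\ge0$. As before, $z=\sum_j\mu_jz^j$ with $\mu_j\ge0$, using at most $q$ nonnegative integer vectors of the cone whose entries are at most $q!\,m^q$. We may assume $q\le m$.

A cut $\alpha$ is a minimum cut for $S(\alpha)$ if and only if $E(\alpha\pm\mathbf 1_U)\ge E(\alpha)$ for all sets $U$ of inner nodes. Indeed, as in the proof of Lemma 2, these inequalities yield a fitting vector with $d=0$, which proves minimality. Each of them has the form $e\cdot z\ge0$. So a minimum cut for $z$ is a minimum cut for every $z^j$, and again $o=\sum_j\mu_jo_j$. Delete arcs of capacity zero and apply (i) to each summand. □

### 6.2 Approximate Supplies with an Exact Horizon

For arbitrary capacities we can approximate the supplies while keeping the deadline fixed.

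**Theorem 3:** *Fix $0<\varepsilon<1$. For arbitrary positive integer capacities, one can construct in polynomial time a formulation of a polytope $P'$ with*

$$(1-\varepsilon)P(T)\subseteq P'\subseteq P(T).$$

*The degree of the polynomial is $O(1/\varepsilon)$.*

*Proof:* Let $q=\lceil3/\varepsilon\rceil$ and $\Lambda=2mq$. For $s\in\{0,\dots,q-1\}$ and $j\ge-1$ put $\rho_{s,j}=\Lambda^{s+1+jq}$. Define $c_a^{s,j}=0$ if $c_a<\rho_{s,j}$. Otherwise let $c_a^{s,j}$ be $\min\{c_a,\,m\Lambda^{q-1}\rho_{s,j}\}$, rounded up to a multiple of $\rho_{s,j}/q$. Let $o_{s,j}$ be the function (1) for these capacities, and put $\tilde o=\frac1q\sum_{s,j}o_{s,j}$.

For fixed $s$ and $a$, the largest $j$ with $\rho_{s,j}\le c_a$ gives $c_a^{s,j}\le(1+1/q)c_a$. The smaller indices contribute at most $2mc_a/\Lambda=c_a/q$ in total. Since static flows can be added and scaled, this shows $\tilde o\le(1+2/q)\,o$.

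For a lower bound, take an integer optimal flow in (1) without cycles and decompose it into at most $m$ path flows. By optimality, each of them makes a nonnegative contribution to (1). The path flows with values in $[\rho_{s,j},\Lambda^{q-1}\rho_{s,j})$ together respect the capacities $c^{s,j}$. Each path flow belongs to such a group for all but one value of $s$. Hence $\tilde o\ge(1-1/q)\,o$.

Let $P'$ be the polytope of $\tilde o/(1+2/q)$. This function lies between $(1-3/q)\,o$ and $o$, which gives the two inclusions. Only $O(q+\log C)$ of the vectors $c^{s,j}$ are nonzero. Each is $\rho_{s,j}/q$ times an integer vector with entries at most $\Lambda^q$, so Theorem 1 applies to it after scaling. □

## 7 Summary and Concluding Remarks

We have described the feasible supplies of a dynamic network by an exact linear program whose size is polynomial in the total capacity and the logarithm of the horizon. For polynomially bounded capacities, the approach of [2], a search over the horizon with one compact linear program per step, thus extends to any number of sources and sinks. Three questions remain open.

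(1) We have not obtained an exact formulation of polynomial size for unrestricted capacities. The dependence on $C$ arises because Lemma 2 guarantees room for only one unit of demand, whereas the functions of the certificate can have slopes of order $C$. Can $C$ be replaced by $m+\log C$ in Theorem 1?

(2) Our program is not a network flow problem. Is there always a static network of polynomial size with the same feasible supply vectors as a given dynamic network? This is related to the question of Zambelli [20] about a polynomial reduction to minimum cost flow.

(3) The program certifies feasibility, but its variables are not flow rates. It would be useful to have a compact formulation from whose solutions a dynamic flow can be read off directly.
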